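# The Price of an Inexact Jacobian in Monotone Variational Inequalities: Symmetric Errors, Skew Errors and Matching Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order methods for variational inequalities are often run with approximate Jacobians. For a monotone operator with $L$-Lipschitz Jacobian on a set of diameter $D$, Agafonov et al. proved the rate $O(\delta D^2/T+LD^3/T^{3/2})$ when the Jacobian error has norm at most $\delta$. We improve both terms by also tracking a bound $\omega\le\delta$ on the skew-symmetric part of the error. We show that the oracle complexity of reaching gap $\varepsilon$ is
$$\Theta\big(\sqrt{N_\omega N_\delta}\big),\qquad N_c=1+cD^2/\varepsilon+(LD^3/\varepsilon)^{2/5}.$$
The upper bound is deterministic and has no logarithmic factors. The lower bound holds for all randomized methods in high dimension. Under the original assumptions ($\omega=\delta$), the optimal rate is $\delta D^2/T+LD^3/T^{5/2}$. For a symmetric error of any fixed size, the optimal rate improves from $T^{-1}$ to $T^{-10/7}$.

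## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be a nonempty compact convex set of diameter at most $D$, and let $F$ be a continuously differentiable operator on a neighbourhood of $\mathcal X$. We study the variational inequality (VI)
$$\text{find }x^*\in\mathcal X\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{1}$$
A solution exists by compactness. We make two standard assumptions.

**Assumption 1.1.** $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal X$.

**Assumption 1.2.** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal X$.

**First-order methods.** For Lipschitz operators, extragradient-type methods converge at the rate $O(1/T)$ [1], and this is optimal [2]. Acceleration is possible when $F$ is close to a gradient field. Azizian et al. [3] studied this through the spectrum of the Jacobian. For weakly coupled min-max problems, Wang and Li [4] obtained a bound involving the geometric mean of the smoothness and coupling constants. It was recently shown to be tight up to logarithms [5].

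**Second-order methods.** With exact Jacobians, the best known rate for general monotone VIs was for a long time $O(T^{-3/2})$ [6, 7]. Chen et al. [8] improved it to $\tilde O(T^{-2})$. H. Zhang et al. [9] and Jiang and Yoon [10] then reached $\tilde O(T^{-5/2})$ and proved $\Omega(T^{-5/2})$ lower bounds for the tangent residual. X. Zhang et al. [11] obtained $O(T^{-5/2})$ without logarithms.

**Approximate Jacobians.** The VIJI method of Agafonov et al. [12] tolerates a Jacobian error of norm $\delta$. It guarantees [12, Theorem 3.2]
$$\mathrm{GAP}(\hat x)=O\Big(\frac{\delta D^2}{T}+\frac{LD^3}{T^{3/2}}\Big).\tag{2}$$
The matching lower bound in [12] concerns a restricted family of dual extrapolation schemes. Recent work still builds on (2) [13], and inexact oracles are listed as an open direction in [9]. For the corresponding question in convex minimization, see [14].

For fixed $\delta>0$, the bound (2) is only a first-order rate. However, it treats all errors alike, and many approximations make a *symmetric* error. This happens, for example, when only the diagonal Hessian blocks of a min-max objective are approximated. We therefore ask:

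> *What is the best rate of an arbitrary method with inexact Jacobians?*
> *Is a symmetric error cheaper than a skew-symmetric one, and by exactly how much?*

**Optimality measure.** Let $\mathcal N(x)$ be the normal cone of $\mathcal X$ at $x$. We use the gap function and the tangent residual,
$$\mathrm{GAP}(\hat x)=\sup_{x\in\mathcal X}\langle F(x),\hat x-x\rangle,\qquad r_F(\hat x)=\operatorname{dist}\big(0,F(\hat x)+\mathcal N(\hat x)\big).$$
Monotonicity gives $\mathrm{GAP}\le D\,r_F$. Our upper bound is for $D\,r_F$ and our lower bound is for $\mathrm{GAP}$, so both hold for either measure.

**Contributions.** Let $\omega\le\delta$ bound the skew-symmetric part of the error.

1. We give a method, VISE (**V**ariational **I**nequalities with **S**plit **E**rror), which after $T$ oracle calls attains
$$\mathrm{GAP}(\hat x)=O\Big(\frac{\sqrt{\omega\delta}\,D^2}{T}+\frac{\delta D^2}{T^2}+\frac{(\delta D^2)^{5/7}(LD^3)^{2/7}}{T^{10/7}}+\frac{LD^3}{T^{5/2}}\Big).\tag{3}$$
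The choice $\omega=\delta$ is always valid, so no assumption beyond those of (2) is needed.
2. We prove that (3) is optimal among all randomized methods, for all values of the parameters. In particular, the third term is unavoidable: inexactness and nonlinearity interact even when the skew part of the Jacobian is exact.
3. We improve the bound of [12] for strongly monotone operators.

**Comparison with [9, 10, 11].** These works treat $\delta=0$, and our outer loop uses their ideas. The extrapolated warm start and the summation of squared second differences come from [9]. The absolute resolvent tolerance and the doubling of an unknown radius follow [11]. We regard the case $\omega=\delta$ of (3) as a natural extension of these papers.

The main novelty is the range $\omega<\delta$. For the upper bound, we accelerate the solution of proximal subproblems that have no potential, at a cost independent of $\|\nabla F\|$. For the lower bound, we place a hidden symmetric chain between consecutive nonlinear gates while preserving monotonicity. Other borrowed tools are credited where they are used.

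## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral. We write $\operatorname{sym}M=(M+M^\top)/2$ and $\operatorname{skew}M=(M-M^\top)/2$. The projection onto $Y$ is $\Pi_Y$, and $\mathbb B(v,R)$ is a closed ball. If $H$ is strongly monotone on a compact convex set $Y$, then $\mathrm{SOL}(H,Y)$ is the unique solution of the corresponding VI. All constants in $O(\cdot)$ are absolute. For $c\ge0$ and a target accuracy $\varepsilon>0$, put
$$N_c=1+\frac{cD^2}{\varepsilon}+\Big(\frac{LD^3}{\varepsilon}\Big)^{2/5}.$$

**The oracle.** At a point $v\in\mathcal X$, a method may request $F(v)$ and a matrix $J(v)$.

**Assumption 2.1.** For known numbers $0\le\omega\le\delta$ and every $v\in\mathcal X$,
$$\|\nabla F(v)-J(v)\|\le\delta,\qquad\|\operatorname{skew}(\nabla F(v)-J(v))\|\le\omega.$$

With $\omega=\delta$ this is the assumption of [12]. We count oracle calls. The other operations of our method are projections and strongly monotone affine VIs over $\mathcal X$ intersected with at most two balls. These need no oracle calls, and, as in [9, 10, 11], we assume that such model problems are solved exactly.

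**Shifts and resolvents.** A *shift* of $F$ is an operator $G(x)=F(x)+cx+b$ with known $c\ge0$ and $b\in\mathbb R^d$. With $J_G=J+cI$, it satisfies the three assumptions with the same constants. For $\alpha>0$, its resolvent is $P_\alpha(x)=\mathrm{SOL}(G+\alpha(\cdot-x),\mathcal X)$. For $x,q\in\mathcal X$,
$$\alpha(x-P_\alpha(x))\in(G+\mathcal N)(P_\alpha(x)),\qquad\alpha\|x-P_\alpha(x)\|\le r_G(q)+\alpha\|x-q\|.\tag{4}$$
The inequality follows from monotonicity when $x=q$, and then in general because $I-P_\alpha$ is nonexpansive. We also use the standard bound $\mu\|x-\mathrm{SOL}(H,\mathcal X)\|\le r_H(x)$ for $\mu$-strongly monotone $H$.

One inexact Newton step converts a small distance into a small residual. For $\tau,\eta>0$, define
$$\mathrm{Newton}(G,y,\tau,\eta)=\mathrm{SOL}\big(G(y)+(J_G(y)+\beta I)(\cdot-y),\ \mathcal X\big),\qquad\beta=2\delta+L\tau+\eta/\tau.$$

**Lemma 2.2.** *Let $G$ be a shift of $F$, and let $y,p\in\mathcal X$ satisfy $\|y-p\|\le\tau$ and $r_G(p)\le\eta$. Then $y^+=\mathrm{Newton}(G,y,\tau,\eta)$ satisfies $r_G(y^+)\le4\eta+12(\delta\tau+L\tau^2)$.*

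## 3 VISE algorithm

VIJI adds regularization proportional to $\delta$ at every step. VISE takes proximal steps whose weight $\alpha$ dominates only the skew error and the local variation of the Jacobian. This allows it to take about $N_\omega$ steps. The symmetric error is handled inside each step by acceleration, at an average cost of $O(\sqrt{1+\delta/\alpha})$ operator values.

**The local subproblem.** The inner solver combines an inexact Newton extragradient step with Nesterov averaging. It is modelled on accelerated mirror-prox [15] and Extra-Newton [16], whose acceleration relies on a convex potential. We use a line integral of the operator in place of a potential and control its path dependence by the skew error.

**Algorithm 1: $\mathrm{Halve}(H,Y,M,\beta,\Delta,y_0,R)$**

1. Set $Y'=Y\cap\mathbb B(y_0,R)$, $S=\operatorname{sym}M$, $K=\operatorname{skew}M$, $z_0=y_0$ and $n=\lceil8\sqrt{\Delta/\beta}\rceil$.
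2. For $k=1,\dots,n$, set $\theta_k=2/(k+1)$ and $a_k=k/(4\Delta)$. Define
$$\bar y_k(z)=(1-\theta_k)y_{k-1}+\theta_kz,\qquad B_k(z)=H(\bar y_k(z))+K(z-\bar y_k(z)),$$
$$\tilde B_k(z)=B_k(z_{k-1})+(\theta_kS+K)(z-z_{k-1}),$$
and compute
$$w_k=\mathrm{SOL}\big(a_k\tilde B_k+(\cdot-z_{k-1}),Y'\big),\quad z_k=\Pi_{Y'}\big(z_{k-1}-a_kB_k(w_k)\big),\quad y_k=\bar y_k(w_k).$$
3. Return $y_n$.

**Lemma 3.1.** *Let $H$ be continuously differentiable and $\beta$-strongly monotone on a compact convex set $Y$. Let $\Delta\ge\beta>0$, and suppose that on $Y$*
$$\|\nabla H-M\|\le\Delta,\qquad\|\operatorname{skew}(\nabla H-M)\|\le\beta/64.$$
*If $y_0\in Y$ is within $R$ of $p=\mathrm{SOL}(H,Y)$, then Algorithm 1 returns a point of $Y$ within $R/2$ of $p$. It uses $O(\sqrt{\Delta/\beta})$ values of $H$.*

**A proximal step from a guess.** The next routine approximates $P_\alpha(x)$ from a guess $v$ of unknown quality. It uses a single matrix $M$.

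**Algorithm 2: $\mathrm{Prox}(G,x,v,M,\alpha,\rho)$**

Put $H=G+\alpha(\cdot-x)$. For $s=4,8,16,\dots$:

1. Set $Y=\mathcal X\cap\mathbb B(v,s\rho)$ and $y=v$.
2. Repeat the following $s\log_2(2s)$ times. Fix $H'=H+(s-1)\alpha(\cdot-y)$ using the current $y$. Then, for $i=0,\dots,2\log_2(2s)-1$, update
$$y\leftarrow\mathrm{Halve}(H',\,Y,\,M+s\alpha I,\,s\alpha,\,\delta+s\alpha,\,y,\,2^{1-i}s\rho).$$
3. If $\|y-v\|<(s-1)\rho$, return $y$.

**Lemma 3.2.** *Let $G$ be a shift of $F$, let $x,v\in\mathcal X$, and let $\alpha,\rho>0$ satisfy*
$$\|\nabla G(v)-M\|\le\delta+\alpha,\qquad\|\operatorname{skew}(\nabla G(v)-M)\|+L\rho\le\alpha/64.\tag{5}$$
*Then Algorithm 2 returns a point of $\mathcal X$ within $\rho$ of $P_\alpha(x)$. The number of operator values it uses is*
$$O\Big(\sqrt{1+\delta/\alpha}\,\big(1+\|v-P_\alpha(x)\|^2/\rho^2\big)\Big).$$

**Reducing the residual.** A stage runs the proximal point method with extrapolated guesses. It then converts the last iterate into a point with small residual. To avoid a logarithmic loss in this conversion, we let the regularization grow geometrically, as in [17].

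**Algorithm 3: $\mathrm{Stage}(G,\mu,R,x_0)$**

1. Set $x_{-1}=x_0$, $\sigma=2^{-12}$, and
$$\Lambda=1+\frac{128\omega}{\mu}+\Big(\frac{LR}{\mu}\Big)^{2/5},\quad\alpha=\Lambda\mu,\quad\rho=\frac{\sigma R}{\Lambda^{3/2}},\quad\eta=\sigma\mu R,\quad n=\lceil24\Lambda\rceil.$$
2. For $k=0,\dots,n$, set $v_k=\Pi_{\mathcal X}(2x_k-x_{k-1})$ and $x_{k+1}=\mathrm{Prox}(G,x_k,v_k,J_G(v_k),\alpha,\rho)$.
3. Set $y_0=x_{n+1}$, $\alpha_j=64^j\eta/\rho$ and $\rho_j=128^{-j}\rho$. Let $m\ge0$ be the least integer with $\alpha_m\ge\delta$. For $j=1,\dots,m$, set $y_j=\mathrm{Prox}(G,y_{j-1},y_{j-1},J_G(y_0),\alpha_j,\rho_j)$.
4. Return $\mathrm{Newton}(G,y_m,\rho_m,131\eta)$.

**Lemma 3.3.** *Let $G$ be a $\mu$-strongly monotone shift of $F$, and let $r_G(x_0)\le\mu R$. Then Algorithm 3 returns a point with $r_G\le\mu R/4$. It uses $O(\Lambda)$ calls to $J$ and $O\big(\sqrt{\Lambda(\Lambda+\delta/\mu)}\big)$ calls to $F$.*

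**Convergence in the monotone setting.** The full method applies one stage to each of a sequence of Tikhonov regularizations.

**Algorithm 4: $\mathrm{VISE}(x_0,\varepsilon)$**

1. Set $z_0=\mathrm{Newton}(F,x_0,D,\varepsilon/D)$ and $\mu_t=2^{-t}\big(4\varepsilon/D^2+12\delta+12LD\big)$.
2. For $t=0,1,\dots$: if $3\mu_tD^2\le\varepsilon$, return $z_t$. Otherwise set $z_{t+1}=\mathrm{Stage}(F+\mu_t(\cdot-x_0),\mu_t,2D,z_t)$.

**Theorem 3.4.** *Let Assumptions 1.1, 1.2 and 2.1 hold. For every $x_0\in\mathcal X$ and $\varepsilon>0$, VISE returns $\hat x\in\mathcal X$ with $\mathrm{GAP}(\hat x)\le D\,r_F(\hat x)\le\varepsilon$. It makes*
$$O\big(\sqrt{N_\omega N_\delta}\big)$$
*oracle calls, of which $O(N_\omega+\log N_\delta)$ are calls to $J$. In particular, if $\delta+L>0$, then for every budget $T$ above an absolute constant, a suitable choice of $\varepsilon$ gives (3).*

The third term of (3) equals $(\delta D^2/T)^{5/7}(LD^3/T^{5/2})^{2/7}$. Hence (3) is always $O(\delta D^2/T+LD^3/T^{5/2})$, which already improves (2). When $\omega<\delta$, the coefficient of the $1/T$ term also falls from $\delta$ to $\sqrt{\omega\delta}$.

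## 4 The lower bound

We place no restriction on the form of the method. It may choose each query in $\mathcal X$, and its output in $\mathcal X$, as any measurable function of the previous answers and a random seed. Each query returns both $F$ and $J$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $L\ge0$, $0\le\omega\le\delta$ and $D,\varepsilon>0$. There exist a Euclidean ball $\mathcal X$ of diameter $D$ and a distribution over pairs $(F,J)$ satisfying Assumptions 1.1, 1.2 and 2.1 such that every method making $T<c\sqrt{N_\omega N_\delta}$ queries has $\mathrm{GAP}(\hat x)>\varepsilon$ with probability at least $3/4$.*

The hard operator is a chain of about $N_\omega$ blocks. Consecutive blocks are joined either by a linear link hidden in the skew error, or by a gate that is flat near zero. Flat gates appear in [9, 10], which credit them to Jang and Ryu.

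Each block is itself a symmetric chain of length about $\sqrt{N_\delta/N_\omega}$, hidden in the symmetric error. A method must cross a whole block before it can open the next gate, so the two lengths multiply. To cover randomized methods, we adapt the idea behind the block Krylov simulation of Chewi et al. [18]. The dimension is polynomial in $N_\delta$.

## 5 Approximations with symmetric error

We give two settings in which $\omega=0$.

**Min-max problems.** Let $F=(\nabla_xf,-\nabla_yf)$. Then $\operatorname{sym}\nabla F=\operatorname{diag}(\nabla^2_{xx}f,-\nabla^2_{yy}f)$, while $\operatorname{skew}\nabla F$ involves only $\nabla^2_{xy}f$. Suppose $\|\nabla F\|\le L_0$. Keep the mixed block exact, and replace the diagonal blocks by any symmetric matrices of norm at most $L_0$. These may be safeguarded quasi-Newton matrices, or zero as in competitive gradient descent [19]. Then Assumption 2.1 holds with $\delta=2L_0$ and $\omega=0$.

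**Operators with a potential part.** Let $F=F_1+\nabla f$. If $\nabla F_1$ is exact and $\nabla^2f$ is replaced by a symmetric approximation, then again $\omega=0$.

In both settings, for fixed $\delta$, $L$ and $D$, Theorem 3.4 gives $O(\varepsilon^{-7/10})$ oracle calls, whereas (2) gives $O(\varepsilon^{-1})$. By Theorem 4.1, the exponent $7/10$ is optimal over the class of all monotone VIs with $\omega=0$ and $\delta,L>0$.

## 6 Strongly monotone setting

**Assumption 6.1.** For some $\mu>0$, $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathcal X$.

The restarted method sets $z_0=\mathrm{VISE}(x_0,\mu D^2)$ and then $z_{t+1}=\mathrm{Stage}(F,\mu,4^{-t}D,z_t)$.

**Theorem 6.2.** *Let Assumptions 1.2, 2.1 and 6.1 hold, and let $0<\varepsilon<D$. The restarted method reaches $\|z_t-x^*\|\le\varepsilon$ within*
$$O\bigg(\Big(\frac{LD}{\mu}\Big)^{2/5}+\Big(\frac\delta\mu\Big)^{1/2}\Big(\frac{LD}{\mu}\Big)^{1/5}+\sqrt{\Big(1+\frac\omega\mu\Big)\Big(1+\frac\delta\mu\Big)}\,\Big\lceil\log\frac D\varepsilon\Big\rceil\bigg)$$
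*oracle calls.*

The corresponding bound in [12] is $O\big((LD/\mu)^{2/3}+(1+\delta/\mu)\lceil\log(D/\varepsilon)\rceil\big)$.

## 7 Conclusion

The dimension-free oracle complexity of smooth monotone VIs with inexact Jacobians is $\Theta(\sqrt{N_\omega N_\delta})$. This is a statement about oracle calls. Our method needs to know $L$, $\delta$ and $\omega$, it solves its affine subproblems exactly, and its constants are large. Our hard operators are in general not saddle operators, so we do not claim optimality within the min-max subclass. That question remains open, as does adaptation to unknown error levels.

## A Proofs of Lemmas 2.2, 3.1, 3.2

### A.1 Proof of Lemma 2.2

Let $\Omega(x)=G(y)+(J_G(y)+\beta I)(x-y)$. For $x,x'\in\mathcal X$, apply monotonicity at $y+t(x-y)$ and $y+t(x'-y)$, divide by $t^2$, and let $t\downarrow0$. This gives $\langle\nabla G(y)(x-x'),x-x'\rangle\ge0$. Hence $\Omega$ is $(\beta-\delta)$-strongly monotone on $\mathcal X$.

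Taylor's formula gives
$$\|G(x)-\Omega(x)\|\le(\delta+\beta)\|x-y\|+\tfrac L2\|x-y\|^2.\tag{6}$$
Applying (6) at $p$,
$$\|y^+-p\|\le\frac{r_\Omega(p)}{\beta-\delta}\le\frac{2\eta+3\delta\tau+\frac32L\tau^2}{\eta/\tau+\delta+L\tau}\le3\tau.$$
Thus $\|y^+-y\|\le4\tau$. Since $r_\Omega(y^+)=0$, applying (6) at $y^+$ gives
$$r_G(y^+)\le4(\delta+\beta)\tau+8L\tau^2=4\eta+12\delta\tau+12L\tau^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.1

All iterates and $p$ lie in $Y'$, which has diameter at most $2R$.

*The extragradient step.* We have $B_k(z)=(H-K)(\bar y_k(z))+Kz$, so $B_k$ is monotone on $Y'$. Moreover,
$$\nabla B_k(z)-(\theta_kS+K)=\theta_k\big(\nabla H(\bar y_k(z))-M\big),\qquad a_k\theta_k\Delta\le\tfrac12.$$
Hence $a_k(B_k-\tilde B_k)$ is $\frac12$-Lipschitz on $Y'$, and it vanishes at $z_{k-1}$. It follows that the VI defining $w_k$ is $\frac12$-strongly monotone, and that
$$a_k\langle B_k(w_k)-\tilde B_k(w_k),w_k-z_k\rangle\le\tfrac12\|w_k-z_{k-1}\|\,\|w_k-z_k\|.$$
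Testing the VI for $w_k$ at $z_k$, and the projection inequality for $z_k$ at $p$, gives
$$a_k\langle\tilde B_k(w_k),w_k-z_k\rangle\le\tfrac12\big(\|z_k-z_{k-1}\|^2-\|w_k-z_{k-1}\|^2-\|w_k-z_k\|^2\big),$$
$$a_k\langle B_k(w_k),z_k-p\rangle\le\tfrac12\big(\|z_{k-1}-p\|^2-\|z_k-p\|^2-\|z_k-z_{k-1}\|^2\big).$$
Adding the three inequalities,
$$a_k\langle B_k(w_k),w_k-p\rangle\le\tfrac12\|z_{k-1}-p\|^2-\tfrac12\|z_k-p\|^2.\tag{7}$$

*An approximate potential.* Let $V(x)=H(x)-K(x-p)$. This operator is $\beta$-strongly monotone, $V(p)=H(p)$, and $\|\operatorname{skew}\nabla V\|\le\beta/64$. Define
$$I(x,x')=\int_0^1\langle V(x+t(x'-x)),x'-x\rangle\,dt,\qquad Q(x)=I(p,x).$$
Strong monotonicity and $\langle H(p),x-p\rangle\ge0$ give
$$I(x,x')\le\langle V(x'),x'-x\rangle,\qquad Q(x)\ge\tfrac\beta2\|x-p\|^2.\tag{8}$$
Put $e=p-x'$ and $e'=x-x'$. By Green's theorem, the circulation of $V$ around the triangle $p,x,x'$ equals, up to sign,
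$$\iint_{s,t\ge0,\ s+t\le1}2\big\langle\operatorname{skew}\nabla V(x'+se+te')\,e,\ e'\big\rangle\,ds\,dt.$$
The domain of integration has area $\frac12$, so
$$Q(x')-Q(x)\le I(x,x')+\tfrac{\beta}{64}\|x'-p\|\,\|x'-x\|.\tag{9}$$

*Summation.* Let $A_k=\sum_{i\le k}a_i=k(k+1)/(8\Delta)$. Then $\theta_k=a_k/A_k$, so $A_{k-1}(y_k-y_{k-1})=a_k(w_k-y_k)$. By (8) and (9),
$$\begin{aligned}A_kQ(y_k)-A_{k-1}Q(y_{k-1})&=a_kQ(y_k)+A_{k-1}\big(Q(y_k)-Q(y_{k-1})\big)\\&\le a_k\langle V(y_k),w_k-p\rangle+\tfrac{\beta a_k}{64}\|y_k-p\|\,\|w_k-y_k\|\\&\le a_k\langle B_k(w_k),w_k-p\rangle+\tfrac{\beta a_kR^2}{16}.\end{aligned}$$
The last line uses that $B_k(w_k)-V(y_k)=K(w_k-p)$ is orthogonal to $w_k-p$. Summing over $k$ and using (7) and $n^2\ge64\Delta/\beta$,
$$\frac\beta2\|y_n-p\|^2\le Q(y_n)\le\frac{4\Delta R^2}{n^2}+\frac{\beta R^2}{16}\le\frac{\beta R^2}{8}.$$
Each iteration evaluates $H$ twice. $\blacksquare$

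### A.3 Proof of Lemma 3.2

Fix $s$. The operator $H'$ is $s\alpha$-strongly monotone, and $\nabla H'-(M+s\alpha I)=\nabla G-M$. By (5), on $Y$ this matrix has norm at most $\delta+\alpha+Ls\rho\le\delta+s\alpha$, and its skew part has norm at most $s\alpha/64$. Also $\operatorname{diam}Y\le2s\rho$.

So Lemma 3.1 applies to every call of Halve. Each repetition in step 2 ends within $2s\rho/(2s)^2=\rho/(2s)$ of $q=\mathrm{SOL}(H',Y)$.

Let $p_s=\mathrm{SOL}(H,Y)$, and let $y$ be the point used to define $H'$. Adding the VIs for $q$ and $p_s$ gives
$$s\alpha\|q-p_s\|^2\le(s-1)\alpha\langle y-p_s,q-p_s\rangle,$$
so $\|q-p_s\|\le(1-1/s)\|y-p_s\|$. Therefore, at the end of step 2,
$$\|y-p_s\|\le(1-1/s)^{s\log_2(2s)}s\rho+s\cdot\frac{\rho}{2s}\le\rho.$$

If the test in step 3 succeeds, then $\|p_s-v\|<s\rho$. The ball constraint is then inactive, so $p_s=P_\alpha(x)$ and the output is correct.

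If $\|v-P_\alpha(x)\|<(s-2)\rho$, then $p_s=P_\alpha(x)$ and the test succeeds. Hence the last value of $s$ is at most $4+2\|v-P_\alpha(x)\|/\rho$.

Trial $s$ costs $O\big(s\log^2(2s)\sqrt{1+\delta/(s\alpha)}\big)=O\big(s^2\sqrt{1+\delta/\alpha}\big)$ values. Summing over powers of two proves the claim. $\blacksquare$

## B Proofs of Lemma 3.3 and Theorem 3.4

### B.1 Proof of Lemma 3.3

The parameters satisfy
$$\omega\le\alpha/128,\qquad L\rho\le\sigma\alpha\le\alpha/128,\qquad\eta/\rho=\sqrt\Lambda\,\alpha\ge\alpha.\tag{10}$$
In particular, (5) holds for every call in step 2.

*Accuracy of step 2.* Put
$$p_k=P_\alpha(x_k),\quad d_k=x_k-p_k,\quad e_k=x_{k+1}-p_k,\quad g_k=d_{k+1}-d_k.$$
Then $\|e_k\|\le\rho$ and $p_{k+1}-p_k=e_k-d_{k+1}$. By (4), $\|d_0\|\le R/\Lambda$ and $\alpha d_k\in(G+\mathcal N)(p_k)$. Strong monotonicity therefore gives
$$\langle g_k,e_k-d_{k+1}\rangle\ge\Lambda^{-1}\|e_k-d_{k+1}\|^2.$$
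We combine this with
$$2\langle g_k,d_{k+1}\rangle=\|d_{k+1}\|^2-\|d_k\|^2+\|g_k\|^2,$$
$$2\langle g_k,e_k\rangle\le\tfrac12\|g_k\|^2+2\rho^2,\qquad2\|e_k-d_{k+1}\|^2\ge\|d_{k+1}\|^2-2\rho^2.$$
Since $\Lambda\ge1$, the result is
$$(1+\Lambda^{-1})\|d_{k+1}\|^2+\tfrac12\|g_k\|^2\le\|d_k\|^2+4\rho^2.\tag{11}$$
As $(1+\Lambda^{-1})^{-n}\le2^{-24}=\sigma^2$, iterating (11) gives
$$\|d_n\|^2\le\sigma^2R^2/\Lambda^2+4\Lambda\rho^2=5\sigma^2R^2/\Lambda^2.$$
Thus $r_G(p_n)\le\alpha\|d_n\|\le3\eta$.

*Cost of step 2.* We have $\|v_0-p_0\|^2=\|d_0\|^2\le\Lambda\rho^2/\sigma^2$. For $k\ge1$,
$$2x_k-x_{k-1}-p_k=g_{k-1}+e_{k-1},$$
so $\|v_k-p_k\|\le\|g_{k-1}\|+\rho$. Summing (11) gives $\sum_{k<n}\|g_k\|^2\le2\|d_0\|^2+8n\rho^2=O(\Lambda\rho^2)$. Hence
$$\sum_{k=0}^n\big(1+\|v_k-p_k\|^2/\rho^2\big)=O(\Lambda).$$
By Lemma 3.2, step 2 uses $O(\Lambda\sqrt{1+\delta/\alpha})=O\big(\sqrt{\Lambda(\Lambda+\delta/\mu)}\big)$ values.

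*Step 3.* Let $q_0=p_n$ and $q_j=P_{\alpha_j}(y_{j-1})$. We prove by induction that
$$\|y_j-q_j\|\le\rho_j,\qquad r_G(q_j)\le(131-128\cdot2^{-j})\eta,\qquad\|y_j-y_0\|\le3\rho.$$
The case $j=0$ was shown above. Suppose the claims hold up to $j-1$.

At $y_{j-1}$, the matrix $J_G(y_0)$ has error at most $\delta+3L\rho$ and skew error at most $\omega+3L\rho$. By (10), $\omega+4L\rho\le\alpha\le\alpha_j/64$. So (5) holds with $\alpha_j$ and $\rho_j$, and Lemma 3.2 gives the first claim.

Since $\alpha_j\rho_{j-1}=128\cdot2^{-j}\eta$, (4) gives the second:
$$r_G(q_j)\le\alpha_j\|y_{j-1}-q_j\|\le r_G(q_{j-1})+\alpha_j\rho_{j-1}\le(131-128\cdot2^{-j})\eta.$$
This also shows $\|y_{j-1}-q_j\|\le131\cdot64^{-j}\rho=131\cdot2^j\rho_j$. The third claim follows from $\sum_{i\ge1}(131\cdot64^{-i}+128^{-i})<3$.

For $1\le j\le m$ we have $\alpha_j<64\delta$. Call $j$ therefore costs $O(4^j\sqrt{\delta/\alpha_j})=O(2^{-j}\sqrt{\delta/\alpha})$ values. The total is $O(\sqrt{\delta/\alpha})$.

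*Step 4.* We have $\delta\rho_m\le\alpha_m\rho_m\le\eta$ and $L\rho_m^2\le\alpha\rho\le\eta$. Lemma 2.2 with $p=q_m$ bounds the final residual by $(4\cdot131+24)\eta\le2^{10}\eta=\mu R/4$.

The stage calls $J$ at most $n+3$ times. $\blacksquare$

### B.2 Proof of Theorem 3.4

*Accuracy.* Let $G_t=F+\mu_t(\cdot-x_0)$. We claim that $r_{G_t}(z_t)\le2\mu_tD$.

Lemma 2.2 with $p=x^*$ gives $r_F(z_0)\le\mu_0D$, which implies the claim for $t=0$. If it holds for $t$, then Lemma 3.3 gives $r_{G_t}(z_{t+1})\le\mu_tD/2$. Hence
$$r_{G_{t+1}}(z_{t+1})\le\mu_tD/2+(\mu_t-\mu_{t+1})D=2\mu_{t+1}D.$$
Thus $r_F(z_t)\le3\mu_tD$ for every $t$, and the output satisfies $D\,r_F\le\varepsilon$.

*Cost.* For $0\le w\le b$ and $q\ge0$, expanding the product shows that, up to absolute constants,
$$\sqrt{(1+w+q)(1+b+q)}\asymp1+\sqrt{wb}+\sqrt b+\sqrt{bq}+q.\tag{12}$$
By Lemma 3.3, stage $t$ costs at most a constant times (12), evaluated at
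$$w=\omega/\mu_t,\qquad b=\delta/\mu_t,\qquad q=(LD/\mu_t)^{2/5}.$$
Each nonconstant term on the right of (12) is proportional to a negative power of $\mu_t$. Every executed stage has $\mu_t>\varepsilon/(3D^2)$. So these terms form geometric series, with total $O(\sqrt{N_\omega N_\delta})$.

The constant terms add up to the number of stages, which is $O(1+\log N_\delta)=O(\sqrt{N_\delta})$. The same summation applied to $\Lambda$ gives $O(N_\omega+\log N_\delta)$ calls to $J$.

*The rate.* By (12), the total number of calls is
$$O\Big(1+\frac{\sqrt{\omega\delta}D^2}{\varepsilon}+\Big(\frac{\delta D^2}{\varepsilon}\Big)^{1/2}+\frac{(\delta D^2)^{1/2}(LD^3)^{1/5}}{\varepsilon^{7/10}}+\Big(\frac{LD^3}{\varepsilon}\Big)^{2/5}\Big).$$
Take $\varepsilon$ to be a large constant times the sum in (3). Each of the last four terms is then a small fraction of $T$. $\blacksquare$

## C Proof of Theorem 4.1

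### C.1 The chain

Put $W=\omega D^2/\varepsilon$ and $q=(LD^3/\varepsilon)^{2/5}$, and set
$$N=\max\Big\{1,\Big\lfloor\frac{\max\{W,q\}}{3072}\Big\rfloor\Big\},\quad a=\frac{1024N\varepsilon}{D^2},\quad m=\Big\lfloor\sqrt{\frac{\delta}{7a}}\Big\rfloor,\quad n=N(m+1),$$
$$\lambda=\frac{D}{8\sqrt N},\qquad\ell=\frac{D}{4096N^{3/2}}=\frac{\lambda}{512N}.$$
Then $N\asymp N_\omega$ and $n\ge\max\{N,\sqrt{N\delta D^2/(7168\varepsilon)}\}$. Hence $n\ge c\sqrt{N_\omega N_\delta}$ for an absolute constant $c>0$. It suffices to treat methods with $T\le n-1$ queries.

Split $\mathbb R^n$ into $N$ consecutive blocks, each with coordinates $0,\dots,m$. Let $w_i$ and $u_i$ be the first and last basis vectors of block $i$. They coincide if $m=0$.

Let $c_0=c_m=1$ and $c_j=\sqrt m$ for $0<j<m$. Let $M$ be the symmetric block-diagonal matrix whose quadratic form on each block is
$$m\sum_{j=0}^{m-1}(c_jh_j-c_{j+1}h_{j+1})^2.$$
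The matrix $M$ is tridiagonal, and $0\preceq M\preceq4m^2I$. By Cauchy–Schwarz,
$$h^\top Mh\ge\sum_{i=1}^N\langle w_i-u_i,h\rangle^2.\tag{13}$$

Let $\chi_i$ and $\pi_i$ be supported on block $i$, with entries $1/c_j$ and $(2-j/m)/c_j$ respectively. If $m=0$, take $\pi_i=u_i$. Direct computation gives $M\chi_i=0$ and $M\pi_i=w_i-u_i$. With $S=M+\sum_{i=1}^Nu_iu_i^\top$, we obtain
$$S\chi_i=u_i,\qquad S\pi_i=w_i,\qquad\|\chi_i\|^2\le3,\qquad\|\pi_i/2\|^2\le3.\tag{14}$$

Define
$$F_0(x)=a\Big(Sx-\lambda w_1+\sum_{i=1}^{N-1}g(\langle u_i,x\rangle)\,b_i\Big),\qquad b_i=w_i-u_i-w_{i+1}.$$
The function $g$ depends on the parameters.

* **Linear case** ($N\ge2$ and $W\ge q$): $g(t)=t$.
* **Gated case** (otherwise): $g(t)=\int_{-\infty}^t\min\{1,\max\{0,s/\ell-\frac12\}\}\,ds$.

In the gated case, $g=g'=0$ on $(-\infty,\ell/2]$, $g(t)=t-\ell$ for $t\ge3\ell/2$, and $g'$ is $1/\ell$-Lipschitz. In both cases $0\le g'\le1$.

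**Lemma C.1.** *$F_0$ is monotone on $\mathbb R^n$.*

*Proof.* Fix $x$ and $h$. Write $s_i=\langle w_i,h\rangle$ and $t_i=\langle u_i,h\rangle$. Let $\gamma_i=g'(\langle u_i,x\rangle)$ for $i<N$, and let $\gamma_N=0$. By (13),
$$a^{-1}h^\top\nabla F_0(x)h\ge\sum_{i\le N}\big((s_i-t_i)^2+t_i^2\big)+\sum_{i<N}\gamma_it_i(s_i-t_i-s_{i+1}).$$
Use $\gamma_it_is_{i+1}\le\frac12\gamma_it_i^2+\frac12s_{i+1}^2$, and subtract a further $\frac12s_1^2$. The right side is at least
$$\sum_{i\le N}\Big((s_i-t_i)^2+t_i^2-\tfrac12s_i^2+\gamma_i\big(s_it_i-\tfrac32t_i^2\big)\Big)=\frac12\sum_{i\le N}\Big((1-\gamma_i)(s_i-2t_i)^2+\gamma_i(s_i-t_i)^2\Big),$$
which is nonnegative. $\blacksquare$

**Lemma C.2.** *If $\|x\|\le D/2$ and $|\langle u_N,x\rangle|\le\lambda/4$, then some $y$ with $\|y\|\le D/2$ satisfies $\langle F_0(y),x-y\rangle\ge2\varepsilon$.*

*Proof.* Let $\tau=\lambda$ in the linear case and $\tau=\lambda+\ell$ in the gated case. In both cases $g(\tau)=\lambda$. Let $x^{(N)}$ be the projection of $x$ onto the last block, and set
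$$y=\tau\sum_{i<N}\chi_i+\tfrac12\big(x^{(N)}+\lambda\pi_N\big),\qquad h=x^{(N)}-\lambda\pi_N.$$
By (14), $\|y\|\le D/4+\tau\sqrt{3N}\le D/2$. Since $\sum_{i<N}b_i=w_1-w_N-\sum_{i<N}u_i$, (14) also gives
$$a^{-1}F_0(y)=(\tau-\lambda)\sum_{i<N}u_i+\tfrac12Sh.$$
The last block of $x-y$ is $h/2$, and $h^\top Sh\ge\langle u_N,h\rangle^2\ge9\lambda^2/16$. Since $\ell\sqrt ND=\lambda^2/64$,
$$\langle F_0(y),x-y\rangle\ge a\Big(\frac{9\lambda^2}{64}-\ell\sqrt ND\Big)=\frac{a\lambda^2}{8}=2\varepsilon.\qquad\blacksquare$$

### C.2 The random instance and its oracle

Write $F_0(x)=Bx+\Phi(x)$ as follows. In the linear case, $\Phi\equiv-a\lambda w_1$ and $B$ is the whole linear part. In the gated case, $B=aS$. In both cases $B$ is monotone.

Let $\nu=\lceil4n^2D^2/\ell^2\rceil$. Identify $\mathbb R^d$, $d=n\nu$, with the $n\times\nu$ matrices under the Frobenius norm. Let $\mathcal X=\mathbb B(0,D/2)$, and let $\xi$ be the first basis vector of $\mathbb R^\nu$. Define
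$$F_1(Z)=BZ+\Phi(Z\xi)\xi^\top,\qquad J_1(Z)[H]=\nabla\Phi(Z\xi)H\xi\xi^\top.$$
In the gated case with $m=0$ we have $B=aI$, and there we add $aH$ to $J_1(Z)[H]$, which makes $J_1$ exact.

The operator $F_1$ acts as $F_0$ on the first column and as $B$ on the others, so it is monotone. We check the other two assumptions.

*Linear case.* Here $F_1$ is affine, $J_1=0$, and $3a\le\omega$. The Jacobian error acts on each column as
$$B=a\Big(M+u_Nu_N^\top+\sum_{i<N}(w_i-w_{i+1})u_i^\top\Big).$$
Thus $\|\operatorname{skew}B\|\le2a\le\omega$ and $\|B\|\le a(4m^2+3)$. The latter is at most $7am^2\le\delta$ if $m\ge1$, and at most $\omega\le\delta$ if $m=0$.

*Gated case.* If $m\ge1$, the error acts on each column as $aS$. It is symmetric and has norm at most $5am^2\le\delta$. If $m=0$, there is no error.

For Assumption 1.2, note that $F_1$ is affine if $N=1$. Otherwise $3072N\le q$. The matrix with columns $b_i$ has norm at most $3$, so $\nabla F_1$ is Lipschitz with constant
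$$3a/\ell=3\cdot2^{22}N^{5/2}\varepsilon/D^3\le(1024N)^{5/2}\varepsilon/D^3\le L.$$

Finally, let $U$ be a Haar-distributed orthogonal map of $\mathbb R^d$. The random instance is
$$F(x)=U^\top F_1(Ux),\qquad J(x)=U^\top J_1(Ux)U.$$
It satisfies Assumptions 1.1, 1.2 and 2.1 for every $U$.

### C.3 Each query advances by at most one coordinate

Let $E_k$ be the span of the first $k$ basis vectors of $\mathbb R^n$, with $E_0=\{0\}$. If $u_i\in E_k$ and $i<N$, then $b_i\in E_{k+1}$. Since $S$ is tridiagonal, it follows that $BE_k\subset E_{k+1}$ in both cases.

In the gated case, call an index $i<N$ *open* at $Z$ if $\langle u_i,Z\xi\rangle>\ell/2$. In the linear case no index is open. Only open indices contribute to $\nabla\Phi(Z\xi)$ and to $\Phi(Z\xi)+a\lambda w_1$.

*Sampling $U$ gradually.* Fix the seed of the method. We maintain subspaces $\mathcal V$ and $\mathcal W=U\mathcal V$ between which $U$ has been revealed. Initially both are $\{0\}$. At the $t$-th query $x_t$ we do the following.

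1. Reveal $Z_t=Ux_t$.
2. Reveal the preimages under $U$ of $F_1(Z_t)$, and of $u_i\xi^\top$ and $b_i\xi^\top$ for every index $i$ that is open at $Z_t$.

These data determine $F(x_t)$ and $J(x_t)$. We treat the output $\hat x$ as $x_{T+1}$ and perform only step 1 for it.

Every vector whose image or preimage is revealed is a function of the data revealed earlier. By invariance of Haar measure, conditionally on those data, $U$ restricted to $\mathcal V^\perp$ is a uniformly random isometry onto $\mathcal W^\perp$. We may therefore realize step 1 as
$$Z_t=U\Pi_{\mathcal V}x_t+\|\Pi_{\mathcal V^\perp}x_t\|\,\frac{\Pi_{\mathcal W^\perp}\Gamma_t}{\|\Pi_{\mathcal W^\perp}\Gamma_t\|}\ \in\ \mathcal W+\mathbb R\,\Gamma_t,\tag{15}$$
where $\Gamma_1,\dots,\Gamma_{T+1}$ are independent standard Gaussian $n\times\nu$ matrices. Step 2 and the final completion of $U$ use further independent randomness. This produces the correct joint law of $U$ and the run. Step 2 enlarges $\mathcal W$ only by the vectors listed in it.

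*A good event.* Let $\mathcal Z\subset\mathbb R^\nu$ be the span of all rows of $\Gamma_1,\dots,\Gamma_{T+1}$. Its law is rotation invariant and its dimension is at most $n^2$. Hence $\mathbb E\|\Pi_{\mathcal Z}\xi\|^2\le n^2/\nu$. By Markov's inequality, with probability at least $3/4$,
$$\|\Pi_{\mathcal Z}\xi\|\le\ell/D.\tag{16}$$

*Induction.* Assume (16), and define the subspaces
$$\mathcal S_k=\{Y+z\xi^\top:\ \text{all rows of }Y\text{ lie in }\mathcal Z,\ z\in E_k\}.$$
Let $k<n$ and $Z\in\mathcal S_k\cap\mathcal X$. For $j>k$, row $j$ of $Z$ lies in $\mathcal Z$. So (16) gives
$$|(Z\xi)_j|\le\ell/2\qquad(j>k).\tag{17}$$
Hence every open index $i$ has $u_i\in E_k$ and $b_i\in E_{k+1}$. Also $w_1\in E_1$ and $B\mathcal S_k\subset\mathcal S_{k+1}$. Thus all vectors listed in step 2 for this $Z$ lie in $\mathcal S_{k+1}$.

Since every $\Gamma_t$ lies in $\mathcal S_0$, induction with (15) shows that $Z_t\in\mathcal S_{t-1}$, and that $\mathcal W\subset\mathcal S_t$ after $t$ answers. In particular, $U\hat x\in\mathcal S_T$.

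*Conclusion.* Put $x=(U\hat x)\xi$. Since $T\le n-1$, (17) gives $|\langle u_N,x\rangle|\le\ell/2\le\lambda/4$. Take $y$ from Lemma C.2, and test the gap at $U^\top(y\xi^\top)\in\mathcal X$. Since $F_1(y\xi^\top)=F_0(y)\xi^\top$,
$$\mathrm{GAP}(\hat x)\ge\langle F_0(y),x-y\rangle\ge2\varepsilon.$$
This holds with probability at least $3/4$ for each seed, and hence also for a random seed. $\blacksquare$

## D Proof of Theorem 6.2

Theorem 3.4 gives $r_F(z_0)\le\mu D$. By Lemma 3.3 and induction, $r_F(z_t)\le4^{-t}\mu D$. Hence $\|z_t-x^*\|\le4^{-t}D$, and $\lceil\log_4(D/\varepsilon)\rceil$ stages suffice.

Stage $t$ costs at most a constant times (12), evaluated at $w=\omega/\mu$, $b=\delta/\mu$ and $q=(4^{-t}LD/\mu)^{2/5}$. The initial run of VISE obeys the same bound with $t=0$.

The two terms containing $q$ decrease geometrically in $t$. They sum to $O\big((LD/\mu)^{2/5}+(\delta/\mu)^{1/2}(LD/\mu)^{1/5}\big)$. The remaining terms contribute $O\big(\sqrt{(1+\omega/\mu)(1+\delta/\mu)}\big)$ per stage. $\blacksquare$
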